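# The Price of Anticipation in Multistage Distributionally Robust Linear Optimization

Claude

*Autonomous unpublished manuscript*

We compare two models for multistage linear programs with uncertain right-hand sides. One hedges against a Wasserstein ball around a scenario tree, and the other against a nested-distance ball. The first ball contains perturbations that anticipate the future, and it need not lie in any small ball of the second kind. We show that the optimal values are nevertheless comparable, uniformly in the horizon. For a stagewise independent tree and distances of order $p<\infty$, the Wasserstein value at per-stage radius $\vartheta$ is at most the nested value at radius $O(\vartheta^{\min\{p,2\}/(p+2)})$. The bound is achieved by smoothing the policy of the nested-distance dynamic program. The exponent is optimal for every $p$, and it degenerates to zero at $p=\infty$. For $p=\infty$ and any tree with separated branches, we determine the best radius exactly, and it is of order $\sqrt{\vartheta}$.

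## 1. Introduction

Distributionally robust optimization (DRO) protects a decision against all distributions near a nominal one. In a multistage problem the nominal distribution is usually a scenario tree, and there are two standard transport-based notions of nearness. The Wasserstein distance allows the perturbation of today's data to depend on the whole nominal path (Bertsimas et al. 2023). The nested distance of Pflug and Pichler (2012) allows only non-anticipative perturbations.

Gao et al. (2024) showed that the nested model has a major computational advantage. When the tree is stagewise independent, it is solved by a dynamic program with one-period Wasserstein steps. Their Examples 2 and 4 show that the Wasserstein model has no such recursion and can have a strictly larger value. This paper asks how much protection is given up in exchange for the recursion.

### 1.1. Challenges in Comparing the Two Models

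At equal radii, the nested ball lies inside the Wasserstein ball. No useful reverse inclusion holds. An arbitrarily small perturbation of today's data can encode tomorrow's outcome, and the resulting process is far from the tree in nested distance. A decision maker, however, cares about worst-case costs rather than about inclusions of sets. This suggests the following question.

*Question 1: How large must the nested radius be for the nested model to be at least as conservative as the Wasserstein model of radius $\vartheta$? Does this radius vanish with $\vartheta$, uniformly over linear programs, trees and horizons?*

### 1.2. Challenges in Hedging against Anticipative Perturbations

Along a policy from dynamic programming, the total cost is the optimal value plus a sum of one-period deviations. The recursion controls each deviation on the premise that the nominal outcome keeps its distribution given the observed past. An anticipative perturbation breaks this premise. Moreover, one perturbation can inform about many later stages, and many perturbations can inform about the same stage. A bound that is uniform in the horizon must account for all of these effects together.

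*Question 2: Can the policy of the nested model be converted into one with a guarantee over the Wasserstein ball?*

### 1.3. Our Contributions

We answer both questions for right-hand side uncertainty. Suppose that each stage's data lie in $\mathbb R^d$ with nominal support of diameter at most one, and that radii are measured per stage.

(I) We show in Section 3.1 that averaging the nested-distance policy over Laplace noise in the observations answers Question 2. For stagewise independent trees and $p<\infty$, the nested radius

$$\vartheta+(p+3)\big(d\,\vartheta^{\min\{p,2\}}\big)^{1/(p+2)}$$

suffices. It does not depend on the horizon, on the number or probabilities of the scenarios, or on the linear program.

(II) We show in Section 3.2 that the exponent $\min\{p,2\}/(p+2)$ is optimal for every $p$. It equals $1/3$ at $p=1$, peaks at $1/2$ at $p=2$, and vanishes at $p=\infty$. For $p\ge2$ the bounds match in both $\vartheta$ and $d$, up to a factor depending only on $p$. For $p<2$ and fixed $d$ they match up to a factor $\log^2(1/\vartheta)$.

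(III) In Section 4 we treat $p=\infty$ on trees whose sibling nodes are more than $2\vartheta$ apart, without assuming independence. The best radius is exactly $\frac12(\vartheta+\sqrt{\vartheta^2+4\vartheta R})$, where $R$ is the largest deviation of the nominal data from their mean.

### 1.4. Related Literature

The dynamic program that we smooth is that of Gao et al. (2024); see Mirmominov and Wiesel (2024) for a related recursion. We are not aware of an earlier bound on the Wasserstein value by the nested value at a vanishing radius.

*On bounding the nested distance by the Wasserstein distance.* The closest work is Blanchet et al. (2024). For $p=1$, they bound the nested distance by a constant times the square root of the Wasserstein distance, for compactly supported laws with Lipschitz transition kernels. Acciaio et al. (2025) obtain the sharp exponent $k/(k+1)$ for densities with $k$ Sobolev derivatives. These estimates need regularity of both laws, which members of a Wasserstein ball do not have, and their constants depend on the horizon. We borrow from Blanchet et al., and from Pflug and Pichler (2016), the idea that added noise removes the information carried by small perturbations. In our argument the noise is part of the policy, and convexity takes the place of regularity.

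*On stability and sensitivity.* The stability estimate of Heitsch et al. (2006) contains a filtration distance. Küchler (2008) avoids it under continuity assumptions on the conditional laws. Backhoff et al. (2017, Theorem 2.11) use relative entropy, which is infinite once mass leaves the tree. Bartl et al. (2021) and Bartl and Wiesel (2023) give first-order expansions for a fixed smooth problem over Wasserstein and nested balls, respectively. Our comparison is non-asymptotic and uniform over problems.

*On transport inequalities.* Our one-period estimate uses an inequality of Marton (1996), in the barycentric form studied by Gozlan et al. (2017). The link between barycentric costs and the convex order is developed by Alfonsi et al. (2020) and Gozlan and Juillet (2020). Averaging over Laplace or Gaussian noise is also a familiar way to certify classifiers (Lecuyer et al. 2019).

Section 2 defines the models, Sections 3 and 4 state the results, and Section 5 concludes. The proofs are in the Supplementary Material.

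## 2. Two Distributionally Robust Models

### 2.1. Multistage Linear Programs with Right-hand Side Uncertainty

Stage $0$ is deterministic. At stage $t=1,\dots,T$ a vector $\xi_t\in\mathbb R^d$ is observed, and we write $\xi_{[t]}=(\xi_1,\dots,\xi_t)$. The feasible regions are

$$\mathcal X_0=\{x_0:A_0x_0\ge h_0\},\qquad \mathcal X_t(x_{t-1},\xi_t)=\{x_t:A_tx_t+B_tx_{t-1}\ge h_t+H_t\xi_t\}.$$

This form includes equalities and sign constraints. A *policy* $\boldsymbol x$ consists of Borel maps $\boldsymbol x_t(\xi_{[t]})$ that are feasible along every path. Its cost is $Z^{\boldsymbol x}(\xi)=\sum_{t=0}^Tc_t^\top\boldsymbol x_t(\xi_{[t]})$. Let $\mathcal K_t$ be the polyhedron of stage-$t$ decisions that can be reached along some path. We make two assumptions throughout.

**Assumption 1 (Relatively complete recourse).** *The set $\mathcal X_0$ is non-empty, and so is $\mathcal X_t(x,\xi_t)$ for all $t\geq1$, $x\in\mathcal K_{t-1}$ and $\xi_t\in\mathbb R^d$.*

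**Assumption 2 (No free ray).** *Every non-zero $(x_0,\dots,x_T)$ with $A_0x_0\ge0$ and $A_tx_t+B_tx_{t-1}\ge0$ for all $t\geq1$ satisfies $\sum_tc_t^\top x_t>0$.*

Assumption 2 says that the deterministic problem along any path has a non-empty bounded solution set. It implies $Z^{\boldsymbol x}(\xi)\ge-C(1+\sum_t\|\xi_t\|)$, so the expected costs below are well defined.

### 2.2. Wasserstein and Nested Distances

Let $\widehat{\mathbb P}$ be a finitely supported nominal law with marginals $\widehat{\mathbb P}_t$, and let $\|\cdot\|$ be the Euclidean norm. The cost of a coupling $(\widehat\xi,\xi)$ of $\widehat{\mathbb P}$ and $\mathbb P$ is

$$\Big(\frac1T\sum_{t=1}^T\mathbb E\|\xi_t-\widehat\xi_t\|^p\Big)^{1/p}\quad\text{if }p\in[1,\infty),\qquad \operatorname{ess\,sup}\max_t\|\xi_t-\widehat\xi_t\|\quad\text{if }p=\infty .$$

The factor $1/T$ expresses radii per stage. Our radius $\vartheta$ corresponds to $T^{1/p}\vartheta$ in Gao et al. (2024).

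The Wasserstein distance $\mathcal W_p(\widehat{\mathbb P},\mathbb P)$ is the infimum of this cost over all couplings. The nested distance $\mathsf D_p(\widehat{\mathbb P},\mathbb P)$ is the infimum over *bi-causal* couplings. These are the couplings in which, given the joint past, each of $\widehat\xi_t$ and $\xi_t$ has the same conditional law as given its own past. The two robust values are

$$v_{\mathcal W}(\vartheta)=\inf_{\boldsymbol x}\sup_{\mathcal W_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}Z^{\boldsymbol x},\qquad v_{\mathsf D}(\vartheta)=\inf_{\boldsymbol x}\sup_{\mathsf D_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}Z^{\boldsymbol x}.$$

Clearly $v_{\mathsf D}(\vartheta)\le v_{\mathcal W}(\vartheta)$.

**Example 1 (No constant factor suffices).** Take $p=\infty$ and the tree of Gao et al. (2024, Example 2), in which $\widehat\xi_1=0$ and $\widehat\xi_2=\pm1$ with equal probabilities. The law $\mathbb P$ of $(\vartheta\widehat\xi_2,(1+\vartheta)\widehat\xi_2)$ is at Wasserstein distance $\vartheta$ and nested distance $2+\vartheta$ from the tree.

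Fix $r>0$. Choose $x\in[-1,1]$ after seeing $\xi_1$, and pay $|\xi_1/r-x|+|x+\xi_2|$. On the nested ball of radius $r$, the rule $x=\xi_1/r$ costs at most $1+r$, because $\xi_1$ is independent of $\widehat\xi_2$. Under $\mathbb P$, every rule costs at least $|\xi_1/r+\xi_2|=1+\vartheta+\vartheta/r$. Hence $v_{\mathcal W}(\vartheta)>v_{\mathsf D}(r)$ whenever $r^2<\vartheta(r+1)$. ♣

## 3. Horizon-Free Comparison under Stagewise Independence

In this section we add the following assumption.

**Assumption 3 (Stagewise independence).** *We have $\widehat{\mathbb P}=\widehat{\mathbb P}_1\times\dots\times\widehat{\mathbb P}_T$, and each support has diameter at most $\Delta>0$.*

### 3.1. Smoothing the Nested-Distance Policy

Let $p<\infty$ and $\lambda>0$. The recursion of Gao et al. (2024, Theorem 3) starts from $Q_{T+1}\equiv0$ and reads

$$
\begin{aligned}
V_t(x,\xi_t)&=\inf_{y\in\mathcal X_t(x,\xi_t)}\{c_t^\top y+Q_{t+1}(y)\},\\
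Q_t(x)&=\mathbb E_{\widehat{\mathbb P}_t}\Big[\sup_{\xi_t}\{V_t(x,\xi_t)-\lambda\|\xi_t-\widehat\xi_t\|^p\}\Big],\\
S(\lambda)&=\inf_{y\in\mathcal X_0}\{c_0^\top y+Q_1(y)\}.
\end{aligned}\tag{1}
$$

When $S(\lambda)<\infty$, the minimizers define a policy $\boldsymbol x^\lambda$ of linear growth (Lemma EC.1). Let $\zeta\in(\mathbb R^d)^T$ have independent coordinates with density $\frac12e^{-|z|}$. The *smoothed policy* is

$$\boldsymbol x^{\lambda,\sigma}_t(\xi_{[t]})=\mathbb E_\zeta\big[\boldsymbol x_t^\lambda(\xi_{[t]}+\sigma\zeta_{[t]})\big].\tag{2}$$

It is feasible because the constraints are linear and the noise is centered.

**Theorem 1.** *Let $p\in[1,\infty)$ and $\vartheta>0$, and suppose Assumptions 1–3 hold. Set*

$$\omega=\Delta\Big(d\,(\vartheta/\Delta)^{\min\{p,2\}}\Big)^{1/(p+2)},\qquad \sigma=\omega/\sqrt d,\qquad r=\vartheta+(p+3)\,\omega .$$

*For every $\lambda>0$ with $S(\lambda)<\infty$,*

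$$\sup_{\mathcal W_p(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}Z^{\boldsymbol x^{\lambda,\sigma}}\le S(\lambda)+\lambda Tr^p.\tag{3}$$

*The infimum of the right-hand side over $\lambda$ is at most $v_{\mathsf D}(r)$. Consequently,*

$$v_{\mathsf D}(\vartheta)\le v_{\mathcal W}(\vartheta)\le v_{\mathsf D}(r).$$

The proof, in Appendix EC.2, has two ingredients. First, the noise limits the total information that the perturbations carry about the nominal path. By independence, the stages share this one information budget. Second, the information biases the conditional law of the next nominal outcome. Because $V_t$ is convex in the data, such a bias does no more harm than a small displacement of the outcomes, which the recursion already hedges against. The choice of $\sigma$ balances this displacement against the size of the noise.

**Remark 1 (Implementation).** For each fixed $\zeta$, the policy $\frac12[\boldsymbol x^\lambda(\xi+\sigma\zeta)+\boldsymbol x^\lambda(\xi-\sigma\zeta)]$ is feasible. If $\zeta$ is drawn independently of the data, its expected cost under every $\mathbb P$ equals that of (2). A randomized implementation therefore needs only two forward runs of the nested-distance policy. ♣

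For $p=1$ and large $\lambda$, (1) is the ordinary non-robust recursion. This gives a one-sided stability estimate with no filtration distance.

**Corollary 1.** *Under Assumptions 1–3, let $\widehat v$ be the non-robust optimal value. Let $L$ be the largest Lipschitz constant of the non-robust value functions with respect to $\xi_t$. Smooth the non-robust Bellman policy as in Theorem 1 with $p=1$. Under every $\mathbb P$ with $\mathcal W_1(\widehat{\mathbb P},\mathbb P)\le\vartheta$, the resulting policy has expected cost at most*

$$\widehat v+LT\big(\vartheta+4(d\Delta^2\vartheta)^{1/3}\big).$$

### 3.2. Optimality of the Exponent

By rescaling the data, we may take $\Delta=1$.

**Definition 1 (Price of anticipation).** Let $\rho_{p,d}(\vartheta)$ be the infimum of all $r$ such that $v_{\mathcal W}(\vartheta)\le v_{\mathsf D}(r)$ for every horizon, tree and linear program satisfying Assumptions 1–3 with $\Delta=1$. ◊

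A one-stage linear cost shows that $\rho_{p,d}(\vartheta)\ge\vartheta$. The independent coupling is bi-causal, so $\mathsf D_p\le\mathcal W_p+1$ and $\rho_{p,d}(\vartheta)\le\vartheta+1$. The next result locates $\rho_{p,d}$ between these extremes.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following hold.*

(I) *For $p\in[2,\infty)$ and all $\vartheta>0$,*

$$c\Big(\vartheta+\min\{1,(d\vartheta^2)^{\frac1{p+2}}\}\Big)\le\rho_{p,d}(\vartheta)\le\vartheta+\min\{1,(p+3)(d\vartheta^2)^{\frac1{p+2}}\}.$$

*For $p=2$, the lower bound already holds for problems with $T=2$.*

(II) *For $p\in[1,2)$ and $0<\vartheta\le c$,*

$$\frac{c\,\vartheta^{p/(p+2)}}{\log^2(1/\vartheta)}\le\rho_{p,d}(\vartheta)\le\vartheta+(p+3)(d\vartheta^p)^{\frac1{p+2}}.$$

(III) *For $p=\infty$, we have $\rho_{\infty,d}(\vartheta)\ge c$ for every $\vartheta>0$.*

*In particular, for all $p\in[1,\infty]$ and all $d$,*

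$$\lim_{\vartheta\downarrow0}\frac{\log\rho_{p,d}(\vartheta)}{\log\vartheta}=\frac{\min\{p,2\}}{p+2}.$$

The two regimes come from different perturbations. When $p>2$, it is cheap to spread a small signal over many stages, and the signal announces which later stage will contain a rare outlier. When $p<2$, it is cheap to alter a single stage, and that stage is selected by the aggregate behavior of many later ones. Appendix EC.3 gives both constructions. The second has $L\le1$, so it also shows that the exponent $1/3$ in Corollary 1 is optimal.

## 4. Exact Comparison on Separated Trees

The trees behind Theorem 2(III) have outcomes spaced $\vartheta$ apart, so the nominal path cannot be recovered from the observations. When it can be recovered, the square root in Example 1 is the worst case. Independence is not needed for this.

Call the tree *$\vartheta$-separated* if distinct children of any node have values more than $2\vartheta$ apart. Every finite tree is $\vartheta$-separated for small $\vartheta$. Let $\mu_t=\mathbb E\widehat\xi_t$, and let $R>0$ bound $\|\widehat\xi_t-\mu_t\|$ over all nodes.

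**Theorem 3.** *Let $p=\infty$, suppose Assumptions 1 and 2 hold, and let $\widehat{\mathbb P}$ be any $\vartheta$-separated tree. Set*

$$r^\star=\tfrac12\Big(\vartheta+\sqrt{\vartheta^2+4\vartheta R}\Big).$$

*Every policy $\boldsymbol x$ can be transformed into a policy $\tilde{\boldsymbol x}$ with*

$$\sup_{\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)\le\vartheta}\mathbb E_{\mathbb P}Z^{\tilde{\boldsymbol x}}\le\sup_{\mathsf D_\infty(\widehat{\mathbb P},\mathbb P)\le r^\star}\mathbb E_{\mathbb P}Z^{\boldsymbol x}.$$

*Hence $v_{\mathcal W}(\vartheta)\le v_{\mathsf D}(r^\star)$. For $0<\vartheta<R$, no smaller radius has this property for all such problems.*

The transformation is explicit. Let $\Pi(\xi)$ be the nominal path obtained by moving to the nearest child at each stage, with a fixed rule for ties. With $\varepsilon=\vartheta/r^\star$,

$$\tilde{\boldsymbol x}(\xi)=(1-\varepsilon)\,\boldsymbol x\Big(\mu+\frac{\Pi(\xi)-\mu}{1-\varepsilon}\Big)+\varepsilon\,\mathbb E_{\widehat\xi'\sim\widehat{\mathbb P}}\Big[\boldsymbol x\Big(\widehat\xi'+\frac{\xi-\Pi(\xi)}{\varepsilon}\Big)\Big].\tag{4}$$

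The second term attaches the observed perturbation to a fresh nominal path, about which it carries no information.

The same formula measures the conservatism of the nested model. Under Assumption 3, let $v_\times(\vartheta)$ be the robust value over the product laws $\mathbb P_1\times\dots\times\mathbb P_T$ with $\mathcal W_\infty(\widehat{\mathbb P}_t,\mathbb P_t)\le\vartheta$. The nested ball is a rectangular set associated with this family (Shapiro 2016; Gao et al. 2024, Remark 4).

**Corollary 2.** *If the tree in Theorem 3 is stagewise independent, then*

$$v_\times(\vartheta)\le v_{\mathsf D}(\vartheta)\le v_{\mathcal W}(\vartheta)\le v_\times(r^\star).$$

*For $0<\vartheta<R$, the radius $r^\star$ is also the smallest for which $v_{\mathsf D}(\vartheta)\le v_\times(r^\star)$ always holds.*

## 5. Concluding Remarks

For right-hand side uncertainty, a stagewise independent tree and finite $p$, the protection of the Wasserstein model can be obtained from the nested-distance dynamic program. The price is a Hölder enlargement of the radius that does not grow with the horizon, and its exponent is best at $p=2$. For $p<2$ we have not closed the logarithmic gap or determined the dependence on $d$. It would also be interesting to treat dependent trees without separation, and uncertainty in the costs or constraint matrices.

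# Supplementary Material

## EC.1. Preliminaries on the Dynamic Program

In this section, $C$ and $\kappa$ are positive constants that may depend on the problem and on $\lambda$. They serve only to justify attainment and integrability.

We use the bound of Hoffman (1952): for a fixed matrix $M$, the distance from $z$ to a non-empty set $\{y:My\ge h\}$ is at most $C\|(h-Mz)_+\|$, uniformly in $z$ and $h$.

Let $(x_t,\dots,x_T)$ be feasible from $x_{t-1}$ for the data $\xi_t,\dots,\xi_T$, with the convention $x_{-1}=0$, $\xi_0=0$. By Hoffman's bound, this sequence lies within $C(1+\|x_{t-1}\|+\sum_{s\ge t}\|\xi_s\|)$ of the cone defined by the homogeneous constraints with $x_{t-1}=0$. On that cone the cost is at least $\kappa$ times the norm, by Assumption 2 applied after padding with zeros. Therefore

$$\sum_{s\ge t}c_s^\top x_s\ge\kappa\sum_{s\ge t}\|x_s\|-C\Big(1+\|x_{t-1}\|+\sum_{s\ge t}\|\xi_s\|\Big).\tag{EC.1}$$

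**Lemma EC.1.** *Suppose $S(\lambda)<\infty$. Then $V_t$ and $Q_t$ are finite and convex on $\mathcal K_{t-1}\times\mathbb R^d$ and $\mathcal K_{t-1}$, respectively. The infima in (1) are attained by Borel selections. These functions and selections grow at most linearly.*

*Proof.* We use backward induction. Suppose $Q_{t+1}$ is convex, lower semicontinuous and at most $C(1+\|y\|)$ on $\mathcal K_t$.

Choosing the nominal value in every supremum shows that $Q_{t+1}(y)$ is at least the cheapest cost of continuing from $y$ along a nominal path. So (EC.1) gives

$$c_t^\top y+Q_{t+1}(y)\ge\kappa\|y\|-C(1+\|x\|+\|\xi_t\|)\quad\text{for }y\in\mathcal X_t(x,\xi_t).$$

By Assumption 1 and Hoffman's bound, $\mathcal X_t(x,\xi_t)$ contains a point of norm at most $C(1+\|x\|+\|\xi_t\|)$. Thus the infimum is attained, and $V_t$ and all minimizers have linear growth. The function $V_t$ is jointly convex and lower semicontinuous, and a Borel minimizer exists (Rockafellar and Wets 1998, Theorems 1.17 and 14.37). It follows that $Q_t$ is convex and lower semicontinuous.

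If $p>1$, the penalty dominates the linear growth in $\xi_t$, so $Q_t$ has linear growth.

If $p=1$, recall that a closed convex function has the same recession slopes at every point of its domain. The Lipschitz constant $L_t$ of $V_t(x,\cdot)$ is therefore finite and independent of $x$. For $\lambda<L_t$ we would have $Q_t\equiv\infty$, and hence $S(\lambda)=\infty$. For $\lambda\ge L_t$ we have $Q_t(x)=\mathbb EV_t(x,\widehat\xi_t)$, which has linear growth.

Stage $0$ is handled in the same way. □

The next lemma is the direction that we need of the duality in Gao et al. (2024). We prove it for arbitrary Borel policies. Its first step is the observation of Backhoff et al. (2017, Theorem 2.9) that causal and bi-causal costs agree for a product source.

**Lemma EC.2.** *Under Assumptions 1–3, $v_{\mathsf D}(r)\ge\inf_{\lambda>0}\{S(\lambda)+\lambda Tr^p\}$ for all $r>0$.*

*Proof.* Let $\mathcal C$ be the set of finitely supported laws $\gamma$ of $(\widehat\xi,\xi)$ such that $\widehat\xi\sim\widehat{\mathbb P}$ and $\widehat\xi_t$ is independent of $\xi_{[t-1]}$ for all $t$. The law of $\widehat\xi_t$ is fixed, so these conditions are linear and $\mathcal C$ is convex. Put $m(\gamma)=\mathbb E_\gamma\sum_t\|\xi_t-\widehat\xi_t\|^p$.

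The second marginal $\mathbb P$ of any $\gamma\in\mathcal C$ satisfies $T\,\mathsf D_p^p(\widehat{\mathbb P},\mathbb P)\le m(\gamma)$. To see this, draw $(\widehat\xi'_t,\xi'_t)$ successively from the $\gamma$-conditional law of $(\widehat\xi_t,\xi_t)$ given $\xi_{[t-1]}=\xi'_{[t-1]}$. This is a bi-causal coupling of $\widehat{\mathbb P}$ and $\mathbb P$ with the same cost.

Fix a policy $\boldsymbol x$ with finite worst-case cost over the nested ball of radius $r$. Set

$$\Phi(s)=\sup\{\mathbb E_\gamma Z^{\boldsymbol x}(\xi):\gamma\in\mathcal C,\ m(\gamma)\le s\},\qquad s_0=Tr^p .$$

The function $\Phi$ is concave and non-decreasing, $\Phi(0)$ is finite, and $\Phi(s_0)$ is at most that worst-case cost. Let $\lambda_0\ge0$ be a supergradient at $s_0$. For $\lambda>\lambda_0$,

$$\sup_{\gamma\in\mathcal C}\{\mathbb E_\gamma Z^{\boldsymbol x}-\lambda m(\gamma)\}\le\Phi(s_0)-\lambda_0s_0 .$$

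The set $\mathcal C$ contains every coupling in which each $\xi_t$ is a function of $\widehat\xi_{[t]}$. Optimizing such a coupling backward over the finite tree gives the value $c_0^\top\boldsymbol x_0+U_1$, where $U_{T+1}=0$ and

$$U_t(\xi_{[t-1]})=\mathbb E\sup_{\xi_t}\big\{c_t^\top\boldsymbol x_t(\xi_{[t]})+U_{t+1}(\xi_{[t]})-\lambda\|\xi_t-\widehat\xi_t\|^p\big\}.$$

By induction, $U_t(\xi_{[t-1]})\ge Q_t(\boldsymbol x_{t-1}(\xi_{[t-1]}))$. Hence $S(\lambda)+\lambda s_0\le\Phi(s_0)+(\lambda-\lambda_0)s_0$. Let $\lambda\downarrow\lambda_0$ and take the infimum over $\boldsymbol x$. □

## EC.2. Proofs for Section 3.1

We write $\mathrm{KL}$ for relative entropy and $I$ for mutual information. The second inequality below is Marton's.

**Lemma EC.3.** *Let $\nu$ be a law with finite support of diameter at most $\Delta$. Let $(X,Y)$ be a random pair with $X\sim\pi\ll\nu$ and $\mathbb E\|Y\|^p<\infty$. Put $g=(1-\nu/\pi)_+$ on the support of $\pi$. For every convex $V$ of linear growth,*

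$$\mathbb EV(Y)\le\mathbb E_{z\sim\nu}\sup_y\{V(y)-\lambda\|y-z\|^p\}+\lambda\,\mathbb E\big(\|Y-X\|+\Delta g(X)\big)^p .$$

*Moreover, $\mathbb E\,g(X)^2\le2\,\mathrm{KL}(\pi\|\nu)$.*

*Proof.* Given $(X,Y)$, let $X'=X$ with probability $1-g(X)$. Otherwise draw $X'$ from the law proportional to $(\nu-\pi)_+$. The law of $X'$ is $\min\{\pi,\nu\}+(\nu-\pi)_+=\nu$. The conditional mean $\bar X=\mathbb E[X'\mid X,Y]$ satisfies $\|X-\bar X\|\le\Delta g(X)$.

Put $Y'=Y+X'-\bar X$, so that $\mathbb E[Y'\mid X,Y]=Y$. Jensen's inequality gives

$$\mathbb EV(Y)\le\mathbb EV(Y')\le\mathbb E\sup_y\{V(y)-\lambda\|y-X'\|^p\}+\lambda\,\mathbb E\|Y'-X'\|^p .$$

Since $Y'-X'=Y-\bar X$, the first claim follows.

For the second claim, let $f=\nu/\pi$. We have $\mathbb E_\pi f\le1$ and $f-1-\log f\ge\frac12(1-f)_+^2$. Thus

$$\mathrm{KL}(\pi\|\nu)=\mathbb E_\pi[-\log f]\ge\mathbb E_\pi[f-1-\log f]\ge\tfrac12\mathbb E_\pi g^2.\qquad\square$$

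*Proof of Theorem 1.* Write $\underline p=\min\{p,2\}$ and $\bar p=\max\{p,2\}$, so that $\underline p+\bar p=p+2$. For a process $Y$, write $\|Y\|_{(p)}=(T^{-1}\sum_t\mathbb E\|Y_t\|^p)^{1/p}$.

Fix $\mathbb P$ in the Wasserstein ball and an optimal coupling $(\widehat\xi,\xi)$. Take $\zeta$ independent of this pair and set

$$\delta=\xi-\widehat\xi,\qquad u=\delta+\sigma\zeta,\qquad\eta=\widehat\xi+u .$$

Then $\|\delta\|_{(p)}\le\vartheta$. By linearity of the cost, $\mathbb E_{\mathbb P}Z^{\boldsymbol x^{\lambda,\sigma}}=\mathbb EZ^{\boldsymbol x^\lambda}(\eta)$.

*Step 1: one-period deviations.* Let $x_t=\boldsymbol x^\lambda_t(\eta_{[t]})$. These decisions attain the infima in (1), so the cost telescopes:

$$Z^{\boldsymbol x^\lambda}(\eta)=S(\lambda)+\sum_{t=1}^T\big[V_t(x_{t-1},\eta_t)-Q_t(x_{t-1})\big].$$

All terms are integrable by Lemma EC.1. Let $\pi_t$ be the conditional law of $\widehat\xi_t$ given $\eta_{[t-1]}$, and put $g_t=(1-\widehat{\mathbb P}_t(\widehat\xi_t)/\pi_t(\widehat\xi_t))_+$. Apply Lemma EC.3 conditionally on $\eta_{[t-1]}$, with $\nu=\widehat{\mathbb P}_t$, $(X,Y)=(\widehat\xi_t,\eta_t)$ and $V=V_t(x_{t-1},\cdot)$. Summing over $t$ and using Minkowski's inequality, we get

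$$\mathbb EZ^{\boldsymbol x^\lambda}(\eta)\le S(\lambda)+\lambda T\big(\|u\|_{(p)}+\Delta\|g\|_{(p)}\big)^p.\tag{EC.2}$$

*Step 2: the information budget.* The history $\eta_{[t-1]}$ is a function of $(\widehat\xi_{[t-1]},u)$, and $\widehat\xi_t$ is independent of $\widehat\xi_{[t-1]}$. By Lemma EC.3, data processing and the chain rule,

$$\frac12\sum_t\mathbb Eg_t^2\le\sum_tI(\widehat\xi_t;\eta_{[t-1]})\le\sum_tI(\widehat\xi_t;u\mid\widehat\xi_{[t-1]})=I(\widehat\xi;u)\le I(\delta;u).$$

The last quantity is at most the expected relative entropy of the conditional law of $u$ given $\delta$ with respect to the law of $\sigma\zeta$. Shifting a standard Laplace law by $a$ produces relative entropy $|a|+e^{-|a|}-1\le|a|^{\underline p}$. Also $\sum_i|\delta_{t,i}|^{\underline p}\le d^{1-\underline p/2}\|\delta_t\|^{\underline p}$. Since $\underline p\le p$,

$$\frac{I(\delta;u)}{T}\le d^{1-\underline p/2}(\vartheta/\sigma)^{\underline p}=d\,(\vartheta/\omega)^{\underline p}=(\omega/\Delta)^{\bar p},$$

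where the last equality is the definition of $\omega$. If $p\ge2$ we use $g_t^p\le g_t^2$, and if $p<2$ we use Jensen's inequality. In both cases,

$$\Delta\|g\|_{(p)}\le\Delta\Big(\frac1T\sum_t\mathbb Eg_t^2\Big)^{1/\bar p}\le\sqrt2\,\omega .$$

*Step 3: the size of the noise.* A standard Laplace variable has $L^{\bar p}$-norm $\Gamma(\bar p+1)^{1/\bar p}\le\bar p$. Minkowski's inequality in $L^{\bar p/2}$ then gives $\|\zeta\|_{(p)}\le\bar p\sqrt d$. Hence $\|u\|_{(p)}\le\vartheta+\bar p\,\omega$.

Since $\bar p+\sqrt2\le p+3$, substituting into (EC.2) proves (3). The remaining claims follow from Lemma EC.2. □

*Proof of Corollary 1.* The induction in Lemma EC.1, applied to the non-robust recursion, shows that $L$ is finite. It also shows that for $p=1$ and any $\lambda>L$, (1) coincides with that recursion. So $S(\lambda)=\widehat v$, and $\boldsymbol x^\lambda$ can be chosen independently of $\lambda$. Apply (3) with $\omega=(d\Delta^2\vartheta)^{1/3}$ and let $\lambda\downarrow L$. □

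## EC.3. Proof of Theorem 2

The upper bounds follow from Theorem 1 and $\rho_{p,d}(\vartheta)\le\vartheta+1$. We have also noted that $\rho_{p,d}(\vartheta)\ge\vartheta$. It remains to prove the other lower bounds.

### EC.3.1. Two-block problems

Split the data into an early block $a$ and a late block $b$. After observing $a$, the decision maker chooses $x$ in a cube. The total cost is

$$F(a,x)+G(x,b),$$

where $F$ and $G$ are finite, convex and piecewise linear.

This is an instance of Section 2.1. Equality constraints carry the observed data and $x$ forward, and two epigraph variables with unit costs represent $F$ and $G$. Assumption 1 is immediate. In the homogeneous system, $x$ and the copies vanish and the epigraph variables are non-negative, so Assumption 2 holds as well.

Let $v(\mathbb P)$ be the optimal expected cost under a known law $\mathbb P$. On each block we use the norm $|a|_p=(\sum_t\|a_t\|^p)^{1/p}$, with a maximum when $p=\infty$.

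**Lemma EC.4.** *Let Assumption 3 hold with $\Delta=1$. Suppose that $F(\cdot,x)$ is $L_F$-Lipschitz and $G(x,\cdot)$ is $L_G$-Lipschitz for all $x$. If $\mathcal W_p(\widehat{\mathbb P},\mathbb P)\le\vartheta$, then*

$$\rho_{p,d}(\vartheta)\ge\frac{v(\mathbb P)-v(\widehat{\mathbb P})}{(L_F+L_G)\,T^{1/p}} .$$

*Proof.* Let $\varphi(a)=\min_x\{F(a,x)+\mathbb EG(x,\widehat b)\}$, with a Borel minimizer $x(a)$. Then $\varphi$ is $L_F$-Lipschitz and $\mathbb E\varphi(\widehat a)=v(\widehat{\mathbb P})$. Under any bi-causal coupling with $\widehat{\mathbb P}$, the block $\widehat b$ is independent of $a$. Hence

$$\mathbb E[F(a,x(a))+G(x(a),b)]\le\mathbb E\varphi(a)+L_G\mathbb E|b-\widehat b|_p\le v(\widehat{\mathbb P})+L_F\mathbb E|a-\widehat a|_p+L_G\mathbb E|b-\widehat b|_p .$$

Thus $v_{\mathsf D}(r)\le v(\widehat{\mathbb P})+(L_F+L_G)T^{1/p}r$, whereas $v_{\mathcal W}(\vartheta)\ge v(\mathbb P)$. □

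### EC.3.2. The case $p\in[2,\infty]$

Put $\tau=\vartheta\sqrt d$. Let $m$ be a power of two, $n$ an integer, and $\epsilon\in(0,\frac12]$. We require

$$\beta:=\frac{\sqrt m}{2n}\le\frac1{200},\qquad 2n\tau\le1 .$$

Each block has $m$ stages, so $T=2m$. Index the $K=md$ coordinates of a block by $j=(t,i)$.

*The tree.* The coordinates of $\widehat a$ are independent. Each equals $k\vartheta$ with probability proportional to $(n-|k|)_+^2$, for $k\in\mathbb Z$. Each $\widehat b_t$ is zero with probability $1-\epsilon/m$, and is otherwise uniform on the $2d$ vectors $\pm\frac12e_i$. All stages are independent and have diameter at most one.

Let $q$ be the probability that $\widehat b$ has exactly one non-zero coordinate, and $q_2$ the probability that it has more. Then $\epsilon/2\le q\le\epsilon$ and $q_2\le\epsilon^2/2$. If $m=1$, then $q=\epsilon$ and $q_2=0$.

*The costs.* For $j=(t,i)$, let $w_j$ be the block whose $i$-th coordinate runs through row $t$ of an $m\times m$ Hadamard matrix, and whose other coordinates vanish. The $w_j$ are orthogonal and have squared length $m$. For $x\in[-1,1]^K$, set

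$$z_j(a)=\frac{\langle w_j,a\rangle}{2n\vartheta\sqrt m},\qquad F(a,x)=\frac{400\,q\beta}{K}\sum_j|z_j(a)-x_j|,$$

$$G(x,b)=\max_{j,\ s=\pm1}\,(sx_j+4sb_j-1)_+ .$$

At nominal data, $G\in[0,2]$. It vanishes if $\widehat b=0$, and it equals $1+sx_j$ if $\widehat b_j=s/2$ is the only non-zero coordinate. Cauchy–Schwarz, orthogonality and $|a|_2\le m^{1/2-1/p}|a|_p$ allow us to take

$$L_F=\frac{400\,q\beta^2}{\tau\,m^{1/2+1/p}},\qquad L_G=4.\tag{EC.3}$$

*The perturbation.* Let $b=\widehat b$. If $\widehat b_j=s/2$ is the only non-zero coordinate, let $a=\widehat a+s\vartheta w_j$. Otherwise let $a=\widehat a$. No stage moves by more than $\vartheta$, so the resulting law $\mathbb P$ lies in the Wasserstein ball. We claim that

$$v(\mathbb P)-v(\widehat{\mathbb P})\ge q\beta/4-2q_2.\tag{EC.4}$$

Let $\bar z_j$ be $z_j$ clipped to $[-1,1]$, and put $F_0(a)=F(a,\bar z(a))$. This is a positive multiple of $\sum_j\operatorname{dist}(z_j(a),[-1,1])$, so it is convex. The rule $x=\bar z$ gives

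$$v(\widehat{\mathbb P})\le\mathbb EF_0(\widehat a)+q+2q_2.\tag{EC.5}$$

Now take any rule $x(a)$ and write $x_j=\bar z_j+f_j$, where $|f_j|\le2$. Let $\nu$ be the law of $\widehat a$ and $\nu_j^\pm$ the law of $\widehat a\pm\vartheta w_j$. Write $\nu(f)$ for an integral, and put $E_j=\nu(|f_j|)$.

We have $|z_j-x_j|=|z_j-\bar z_j|+|f_j|$. The shift $a-\widehat a$ is symmetric and independent of $\widehat a$, so $\mathbb EF_0(a)\ge\mathbb EF_0(\widehat a)$. The shift vanishes with probability $1-q\ge\frac12$. Together with $G\ge0$, these facts give

$$\mathbb E_{\mathbb P}[F+G]\ge\mathbb EF_0(\widehat a)+q+\frac{q}{2K}\sum_j\big[400\beta E_j+(\nu_j^+-\nu_j^-)(x_j)\big].\tag{EC.6}$$

We bound the two parts of $x_j$ separately. Under $\nu$, the statistic $z_j$ is centered with variance at most $\frac14$. Adding $\pm\vartheta w_j$ changes it by $\pm\beta$. By monotonicity of clipping and Chebyshev's inequality,

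$$(\nu_j^+-\nu_j^-)(\bar z_j)\ge2\beta\,\nu\{|z_j|\le1-\beta\}\ge\beta .$$

For $f_j$, let $\mathsf h^2=\sum_a\big(\sqrt{\nu_j^\pm(a)}-\sqrt{\nu(a)}\big)^2$. For a single coordinate shifted by one lattice step, this squared Hellinger distance equals

$$\frac{2n}{\sum_k(n-|k|)_+^2}=\frac6{2n^2+1}.$$

It is subadditive over products and $m$ coordinates are shifted, so $\mathsf h^2\le3m/n^2=12\beta^2$. For any law $\nu'$ we have pointwise

$$|\nu'-\nu|\le(\sqrt{\nu'}-\sqrt\nu)^2+2\sqrt\nu\,|\sqrt{\nu'}-\sqrt\nu|.$$

Cauchy–Schwarz and $\nu(f_j^2)\le2E_j$ therefore yield

$$|(\nu_j^+-\nu_j^-)(f_j)|\le4\mathsf h^2+4\mathsf h\sqrt{2E_j}\le48\beta^2+20\beta\sqrt{E_j}\le\beta/2+400\beta E_j .$$

The last step uses $48\beta\le\frac14$ and $20\sqrt{E_j}\le\frac14+400E_j$. Each bracket in (EC.6) is thus at least $\beta/2$. Comparing with (EC.5) proves (EC.4).

*Parameters for general $p$.* Suppose $\tau\le1/202$. Let $m$ be the largest power of two with $\tau m^{1/2+1/p}\le1/202$, so that $\tau m^{1/2+1/p}\ge1/404$. Take $n=\lceil100\sqrt m\rceil$ and $\epsilon=\beta/16$. Then $\beta\in[\frac1{202},\frac1{200}]$ and $2n\tau\le1$.

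The right-hand side of (EC.4) is at least $\beta^2/256$, and (EC.3) gives $L_F\le1$. By Lemma EC.4,

$$\rho_{p,d}(\vartheta)\ge\frac{\beta^2}{1280\,(2m)^{1/p}}\ge c\,\tau^{2/(p+2)},$$

where the last power equals one if $p=\infty$. For $\tau>1/202$, monotonicity of $\rho_{p,d}$ gives an absolute positive lower bound. This proves the inequalities in (I) and (III).

*Parameters for $T=2$.* Suppose $\tau\le10^{-4}$. Take $m=1$, $\epsilon=\frac12$ and $n=\lceil\tau^{-1/2}\rceil$. Then $\sqrt\tau/4\le\beta\le\sqrt\tau/2$ and $2n\tau\le1$. The gap in (EC.4) is $\beta/8$, and $L_F\le50$. Lemma EC.4 gives the lower bound $\sqrt\tau/3456$. Larger $\tau$ follows by monotonicity, which completes (I). □

### EC.3.3. The case $p\in[1,2)$

It suffices to use scalar data, placed in the first coordinate. Let $K=2^\ell$, $n=K+1$ and $\gamma=\sqrt n/(16\ell)$. Take $\ell$ large enough that $\gamma\ge1$ and $K\ge32$.

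*The tree.* The early block has $K$ stages, indexed by the sign vectors $s\in\{\pm1\}^\ell$. Each $\widehat a_s$ is uniform on $\{0,K^{-1/2}\}$. The late block has $\ell$ groups of $n$ stages, each uniform on $\{\pm\frac12\}$. All stages are independent, and $T=K+\ell n\le2\ell n$.

Let $y(b)\in\mathbb R^\ell$ be the vector of group sums, and write $\widehat y=y(\widehat b)$. Since $n$ is odd, $J=\operatorname{sign}\widehat y$ is well defined and uniform on $\{\pm1\}^\ell$.

*The costs.* For $x\in[0,1]^K$, set

$$F(a,x)=\frac{4\gamma}K\sum_s|\sqrt K\,a_s-x_s|,\qquad G(x,b)=\max_s\{\gamma x_s+\langle s,y(b)\rangle\}.$$

Since $4\gamma\le\sqrt K$, both functions are $1$-Lipschitz in the data for $|\cdot|_1$. Hence we can take $L_F+L_G\le2T^{1-1/p}$.

*The nominal value.* We always have

$$\|\widehat y\|_1+\gamma x_J\le G(x,\widehat b)\le\|\widehat y\|_1+\gamma .$$

The first inequality is an equality when $\min_i|\widehat y_i|\ge\gamma/2$. Each atom of $\widehat y_i$ has mass at most $n^{-1/2}$, so this condition fails with probability at most $\ell(\gamma+1)/\sqrt n\le\frac18$. The rule $x=\sqrt K\,\widehat a$ has $F=0$ and $\mathbb Ex_J=\frac12$. Therefore

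$$v(\widehat{\mathbb P})\le\mathbb E\|\widehat y\|_1+\tfrac58\gamma .$$

*The perturbation.* Let $\mathbb P$ be the law obtained by setting $a_J=K^{-1/2}$ and leaving all other data unchanged. Then

$$\mathcal W_p(\widehat{\mathbb P},\mathbb P)\le K^{-1/2}T^{-1/p}\le K^{-(p+2)/(2p)} .$$

Let $N$ be the number of non-zero coordinates of $a$. Given $a$, the index $J$ is uniform on these coordinates. For any rule $x(a)$, on the event $N\ge K/4$,

$$F(a,x)\ge\frac{4\gamma}K\sum_{s:\,a_s\ne0}(1-x_s)\ge\gamma\,\mathbb E[1-x_J\mid a].$$

The count $N$ is at least the nominal binomial count. By Chebyshev's inequality, $\mathbb P\{N<K/4\}\le4/K\le\frac18$. It follows that $\mathbb E_{\mathbb P}[F+\gamma x_J]\ge\frac78\gamma$, and so

$$v(\mathbb P)\ge\mathbb E\|\widehat y\|_1+\tfrac78\gamma\ge v(\widehat{\mathbb P})+\gamma/4 .$$

*Conclusion.* For small $\vartheta$, take the least $\ell$ with $K^{-(p+2)/(2p)}\le\vartheta$. Then $\ell=O(\log(1/\vartheta))$ and $K^{-1/2}\ge\vartheta^{p/(p+2)}/\sqrt2$. Lemma EC.4 gives

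$$\rho_{p,d}(\vartheta)\ge\frac{\gamma}{8T}\ge\frac1{256\,\ell^2\sqrt n}\ge\frac{c\,\vartheta^{p/(p+2)}}{\log^2(1/\vartheta)},$$

which proves (II). □

## EC.4. Proofs for Section 4

*Proof of Theorem 3.* The radius $r^\star$ solves $r(r-\vartheta)=\vartheta R$. Hence $\varepsilon\in(0,1)$ and

$$\frac{\varepsilon R}{1-\varepsilon}=\frac\vartheta\varepsilon=r^\star.\tag{EC.7}$$

The map $\Pi$ is Borel and non-anticipative, and therefore so is (4). That formula is a finite convex combination of feasible decision sequences. The same combination of their data paths equals

$$(1-\varepsilon)\mu+\Pi(\xi)-\mu+\varepsilon\mu+\xi-\Pi(\xi)=\xi .$$

By linearity of the constraints, $\tilde{\boldsymbol x}$ is feasible.

Let $\mathfrak A$ consist of the law of $\mu+(\widehat\xi-\mu)/(1-\varepsilon)$, together with the laws of $\widehat\xi+\delta$ for all deterministic $\delta$ with $\max_t\|\delta_t\|\le r^\star$. Each is the image of $\widehat{\mathbb P}$ under stagewise bijections, and these induce a bi-causal coupling. By (EC.7), no stage moves by more than $r^\star$. So $\mathfrak A$ lies in the nested ball of radius $r^\star$.

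Now let $\mathcal W_\infty(\widehat{\mathbb P},\mathbb P)\le\vartheta$, with an optimal coupling $(\widehat\xi,\xi)$. Separation and induction on $t$ give $\Pi(\xi)=\widehat\xi$ almost surely. The path in the first term of (4) therefore has a law in $\mathfrak A$. For almost every fixed $\xi$, so does the path in the second term. Hence

$$\mathbb E_{\mathbb P}Z^{\tilde{\boldsymbol x}}\le\sup_{\mathbb Q\in\mathfrak A}\mathbb E_{\mathbb Q}Z^{\boldsymbol x},\tag{EC.8}$$

which proves the bound.

For sharpness, rescale so that $R=1$. The tree of Example 1 is $\vartheta$-separated when $\vartheta<1$. For each $0<r<r^\star$, that example gives a problem with $v_{\mathcal W}(\vartheta)>v_{\mathsf D}(r)$. □

*Proof of Corollary 2.* Products of one-period couplings are bi-causal, which gives the first inequality. Under stagewise independence, every member of $\mathfrak A$ is a product law whose marginals lie within $r^\star$ of the nominal ones. So (EC.8) gives the last inequality.

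For sharpness, take $R=1$, let $\widehat\xi_1=\pm1$ with equal probabilities, and let $\widehat\xi_2=0$. Fix $0<r<r^\star$ and use the cost $|\xi_1+\xi_2/r|$. The law of $((1+\vartheta)\widehat\xi_1,\vartheta\widehat\xi_1)$ lies in the nested ball of radius $\vartheta$, so $v_{\mathsf D}(\vartheta)\ge1+\vartheta+\vartheta/r$.

A product law of radius $r$ can be coupled with $\widehat{\mathbb P}$ so that $|\xi_1-\widehat\xi_1|\le r$, with $\xi_2/r\in[-1,1]$ independent of $\widehat\xi_1$. Its cost is at most $\mathbb E|\widehat\xi_1+\xi_2/r|+r=1+r$. Since $r<r^\star$, we conclude that $v_\times(r)<v_{\mathsf D}(\vartheta)$. □
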